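\documentclass[12pt]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\Conf}{\mathrm{Conf}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\DD}{\mathbb D}
\newcommand{\TT}{\mathbb T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gram}{Gram}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title[Conditional measures and Beurling--Carleson sets]
{The determinantal point process with the Bergman kernel in an external field and Beurling--Carleson sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The conditional measures of the determinantal point process with the Bergman kernel are given by a regularized Blaschke product. We weight each particle by $|h|^2$, where $h\not\equiv0$ is holomorphic in the disc. Among point processes for which the product almost surely converges locally uniformly, one with the weighted conditional measures exists if and only if $h$ is an inner function whose singular measure is carried by countably many Beurling--Carleson sets. It is then unique: it is the determinantal process of the invariant subspace generated by $h$ in the Bergman space.
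\end{abstract}

\maketitle

\section{Introduction}

\subsection{Formulation of the main result}

By the theorem of Peres and Vir\'ag \cite{PV}, the zeros of the power series with independent standard complex Gaussian coefficients form the determinantal point process $\Prob_K$ with the Bergman kernel. Bufetov \cite{Buf} computed its conditional measures in relatively compact sets. They describe a Coulomb gas on the Lobachevsky plane with a variable number of particles, at an activity that involves the Euler--Mascheroni constant. His formula still defines a consistent family of probability measures if the activity is changed or, more generally, if a harmonic external potential is added. This note asks for which potentials there is a point process with these conditional measures. The answer depends on the fine structure of a measure on the unit circle.

Let $dA$ be the area measure on the unit disc $\DD$, normalized to have mass~$1$. Let $A^2\subset L_2(\DD,dA)$ be the Bergman space and $H^2$ the Hardy space. Write
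\[
K(z,w)=\frac1{(1-z\bar w)^2},\qquad d\lambda(z)=K(z,z)\,dA(z),
\]
\[
b_q(z)=\frac{q-z}{1-\bar qz},\qquad \tau_q(z)=-\log\bigl(1-|b_q(z)|^2\bigr).
\]
The sets $\{\tau_q<t\}$ are the Lobachevskian discs centred at $q$, and the image of $\lambda$ under $\tau_q$ is the measure $e^t\,dt$ on $(0,\infty)$. Let $\Conf(\DD)$ be the space of locally finite subsets of $\DD$. For $X\in\Conf(\DD)$ set
\begin{equation}\label{psi-t}
\Psi_{q,t}(X)=e^{1-\gamma+t}\prod_{x\in X:\ \tau_q(x)<t}|b_q(x)|^2,
\end{equation}
where $\gamma$ is the Euler--Mascheroni constant. Since $t=\int_{\{\tau_q<t\}}(1-|b_q|^2)\,d\lambda$, this is the regularization used in \cite{Buf}. Call $X$ \emph{regular} if the product \eqref{psi-t} converges locally uniformly in $q$, in the usual sense for infinite products: the sums
\[
\Sigma_q(s,t)=\sum_{x\in X:\ s\le\tau_q(x)<t}\log|b_q(x)|^{-2}
\]
satisfy $\sup_{t\ge s}|\Sigma_q(s,t)-(t-s)|\to0$ as $s\to\infty$, locally uniformly in $q\in\DD$. Regular configurations form a Borel set $\mathscr R$, invariant under addition and removal of finitely many particles. For $X\in\mathscr R$ put $\Psi_q(X)=\lim_{t\to\infty}\Psi_{q,t}(X)$.

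\begin{proposition}\label{regular}
We have $\Prob_K(\mathscr R)=1$. For every $X\in\mathscr R$ there is a holomorphic function $f_X$ on $\DD$, with simple zeros precisely at the particles of $X$, such that
\[
\Psi_q(X)=(1-|q|^2)\,|f_X(q)|^2,\qquad q\in\DD.
\]
\end{proposition}

For $\Prob_K$-almost every $X$ such a function is supplied by the reconstruction formula \cite[Theorem 6]{PV}; Fang, Guo, Hou and Zhou \cite{FGHZ} construct it for weighted Bergman processes. We need it for all regular configurations.

Let $h\not\equiv0$ be holomorphic in $\DD$. A \emph{Gibbs measure in the field $h$} is a probability measure on $\mathscr R$ with the following property. For every relatively compact Borel set $B\subset\DD$, the conditional law of $X\cap B$ given $X\setminus B=Y$ is almost surely the $L$-ensemble
\begin{equation}\label{dlr}
\frac1{\det(1+\chi_BL_Y\chi_B)}\sum_{m=0}^\infty\frac1{m!}\,
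\det\bigl(L_Y(q_j,q_k)\bigr)_{j,k=1}^m\prod_{j=1}^m\chi_B(q_j)\,dA(q_j),
\end{equation}
where
\begin{equation}\label{l-kernel}
L_Y(z,w)=\frac{F_Y(z)\overline{F_Y(w)}}{1-z\bar w}
\end{equation}
and $F_Y=hf_Y$. No invariance or moment condition is imposed on the measure, and no growth condition on $h$. In these terms, the theorem of \cite{Buf} says that $\Prob_K$ is a Gibbs measure in the field $h=1$.\footnote{The functional in \cite{Buf} is meant to have expectation $1$, and the arXiv version prints the normalizing constant as $2e^{1-\gamma}$. The computation \eqref{euler} below gives $e^{1-\gamma}$, in agreement with \cite[Theorem 6]{PV}. We have also written the kernel so that each particle contributes the first power of $\Psi_q$, as Proposition 1.3 of \cite{Buf} requires.}

A \emph{Beurling--Carleson set} is a closed subset of the unit circle $\TT$, of length zero, whose complementary arcs $I_k$ satisfy $\sum_k|I_k|\log(1/|I_k|)<\infty$. Every inner function is the product of a unimodular constant, a Blaschke product and a factor
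\[
\exp\Bigl(-\int_\TT\frac{\zeta+z}{\zeta-z}\,d\nu(\zeta)\Bigr),
\]
where $\nu\ge0$ is a finite singular measure. We call an inner function \emph{admissible} if $\nu$ is concentrated on a countable union of Beurling--Carleson sets; $\nu=0$ is allowed.

For a closed subspace $M\subset A^2$, let $K_M$ be its reproducing kernel, $\Prob_M$ the determinantal measure with this kernel and $\E_M$ the corresponding expectation. For bounded $h$, let $[h]$ be the closure of $hA^2$ in $A^2$.

\begin{theorem}\label{main}
Let $h\not\equiv0$ be holomorphic in $\DD$. A Gibbs measure in the field $h$ exists if and only if $h$ is an admissible inner function. In this case the Gibbs measure is unique and equals $\Prob_{[h]}$.
\end{theorem}

For functions $h$ without zeros the theorem reads as follows.

\begin{corollary}\label{harmonic}
Let $u$ be a real harmonic function in $\DD$. A Gibbs measure with the activity $|h|^2=e^{-u}$ exists if and only if $u$ is the Poisson integral of a finite nonnegative measure concentrated on a countable union of Beurling--Carleson sets. In particular, $\Prob_K$ is the only Gibbs measure with activity $1$, and there is no Gibbs measure with any other positive constant activity.
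\end{corollary}

Thus the constant $e^{1-\gamma}$ in \eqref{psi-t} is the only one for which the equations without a field can be solved. The Poisson integral of an atomic measure, or of the middle-thirds Cantor measure, is an allowed potential. The Poisson integral of a nonzero singular measure that charges no Beurling--Carleson set is not. The allowed potentials and the forbidden ones are both dense in the cone of positive harmonic functions. The next proposition shows that every nonzero allowed potential takes the process out of the measure class of $\Prob_K$.

\begin{proposition}\label{singular}
Let $h$ be an admissible inner function. If $h$ is a finite Blaschke product, possibly constant, then $\Prob_{[h]}$ and $\Prob_K$ are equivalent. Otherwise they are mutually singular.
\end{proposition}

The closest earlier results are those of \cite{Buf} and the formula of Bufetov and Qiu \cite[Theorem 1.4]{BQ} for Palm measures, on which \cite{Buf} rests. They give the existence statement of Theorem \ref{main} for finite Blaschke products. The Coulomb gas in question goes back to the physics literature, see Jancovici and T\'ellez \cite{JT}. Georgii and Yoo \cite{GY} studied the Gibbs property of determinantal processes whose kernels have norm less than $1$, which excludes projections. Equations of Dobrushin--Lanford--Ruelle type are known for the sine-$\beta$ process \cite{DHLM} and for the planar Coulomb gas \cite{Leb}, and Assiotis \cite{Ass} treats uniqueness in the former case. In those equations the number of particles in $B$ is prescribed, so a constant activity plays no role. We know of no earlier appearance of Beurling--Carleson sets in an existence criterion for Gibbs measures.

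\subsection{Determinantal measures, Gibbs measures and invariant subspaces}

\subsubsection{Determinantal point processes}
For continuous kernels we write $K_1\preceq K_2$ if $K_2-K_1$ is positive semidefinite. A continuous kernel with $0\preceq K'\preceq K$ defines a locally trace class positive contraction of $L_2(\DD,dA)$, and so a determinantal measure $\Prob_{K'}$. Under this measure, the variance of a real linear statistic $\sum_{x\in X}\varphi(x)$ is at most $\int\varphi^2\,d\lambda$. If $P$ is the orthogonal projection onto $M\subset A^2$, and $w$ is bounded with $w-1$ compactly supported, then
\begin{equation}\label{laplace}
\E_M\prod_{x\in X}w(x)=\det\bigl(PwP|_M\bigr).
\end{equation}
We use the following four facts.
\begin{enumerate}
\item[(D1)] The $L$-ensemble of a positive trace class operator $L$ is determinantal with the kernel $L(1+L)^{-1}$ (Macchi \cite{Mac}).
\item[(D2)] The reduced Palm measure of $\Prob_M$ at a point $q$ with $K_M(q,q)>0$ is the determinantal measure of the subspace $\{g\in M:g(q)=0\}$ (Shirai and Takahashi \cite{ST}).
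\item[(D3)] If $K_1\preceq K_2$ are locally trace class positive contractions, then there is a coupling of $X_1\sim\Prob_{K_1}$ and $X_2\sim\Prob_{K_2}$ with $X_1\subset X_2$ (Goldman \cite{Gol}; Lyons \cite[Theorem 3.8]{Lyo}, together with Strassen's theorem).
\item[(D4)] The tail $\sigma$-algebra of $\Prob_K$ is trivial \cite{BQS,Lyo2}.
\end{enumerate}

\subsubsection{Holomorphic multiplicative functionals}
It is useful to allow boundary conditions at infinity other than \eqref{psi-t}. Let $\mathscr Z\subset\Conf(\DD)$ be a Borel set invariant under addition and removal of finitely many particles. A \emph{holomorphic multiplicative functional} is a family $F=(F_X)_{X\in\mathscr Z}$ of holomorphic functions on $\DD$, none identically zero, such that $|F_X(q)|$ is Borel in $(X,q)$ and
\[
|F_{X\cup\{x\}}|=|b_xF_X|,\qquad X\in\mathscr Z,\ x\notin X.
\]
This is a version of the generalized multiplicative functionals of \cite{Buf}. The family $F_X=hf_X$ on $\mathscr R$ is an example. A \emph{Gibbs measure for $F$} is a probability measure on $\mathscr Z$ with the conditional measures \eqref{dlr}, \eqref{l-kernel}.

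By the Cauchy determinant formula,
\[
\det\bigl(L_Y(q_j,q_k)\bigr)_{j,k=1}^m=\prod_{j=1}^m\frac{|F_{Y\cup\{q_1,\dots,q_{j-1}\}}(q_j)|^2}{1-|q_j|^2}.
\]
Consequently, as in \cite{NZ}, a probability measure on $\mathscr Z$ is Gibbs for $F$ if and only if for all Borel $\Phi\ge0$
\begin{equation}\label{gnz}
\E\sum_{x\in X}\Phi(x,X\setminus\{x\})=\E\int_\DD\Phi(q,X)\,\frac{|F_X(q)|^2}{1-|q|^2}\,dA(q).
\end{equation}
Indeed, \eqref{dlr} gives \eqref{gnz} term by term when $\Phi$ vanishes for $q\notin B$. Conversely, $m$ applications of \eqref{gnz} express the restriction of the measure to the event $\#(X\cap B)=m$ through its restriction to the event $X\cap B=\varnothing$, and the result is \eqref{dlr}. For $F_X=hf_X$, the measure on the right of \eqref{gnz} is $|h(q)|^2\Psi_q(X)\,d\lambda(q)$.

We also use the standard extremal decomposition: almost all conditional measures of a Gibbs measure with respect to the tail $\sigma$-algebra are Gibbs measures for the same $F$ and have trivial tail $\sigma$-algebra; see \cite{Dyn} and \cite[Section 7.3]{Geo}.

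\subsubsection{The Korenblum--Roberts theorem}
Beurling--Carleson sets enter through the following result of Korenblum \cite{Kor} and Roberts \cite{Rob}: for an inner function $h$,
\begin{equation}\label{KR}
h\text{ is admissible}\quad\Longleftrightarrow\quad[h]\cap H^2=hH^2 .
\end{equation}
For this formulation see Limani and Malman \cite[Theorem 1.3 and the remarks following it]{LM2}, together with \cite[Theorem 1.1]{LM1}.

\subsection{Palm measures and the classification of Gibbs measures}
The theorem follows from two propositions.

\begin{proposition}\label{palm}
Let $h$ be an admissible inner function and $M=[h]$. Then $\Prob_M(\mathscr R)=1$. For every $q\in\DD$ we have $0<\E_M\Psi_q<\infty$ and
\begin{gather}
\Prob_{b_qM}=\frac{\Psi_q}{\E_M\Psi_q}\,\Prob_M,\label{rn}\\
K_M(q,q)=|h(q)|^2\,K(q,q)\,\E_M\Psi_q.\label{key}
\end{gather}
The measure $\Prob_M$ is a Gibbs measure in the field $h$.
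\end{proposition}

Formula \eqref{rn} is obtained by the method of \cite{BQ}. The main point is the identity \eqref{key}, which recovers $|h|$ from the process.

\begin{proposition}\label{classification}
Let $F$ be a holomorphic multiplicative functional. Let $\Prob$ be a Gibbs measure for $F$ with trivial tail $\sigma$-algebra, and assume that
\begin{equation}\label{neutral}
\liminf_{t\to\infty}\Psi_{0,t}(X)<\infty\qquad\Prob\text{-almost surely}.
\end{equation}
Then there is an admissible inner function $\theta$ such that $\Prob=\Prob_{[\theta]}$ and, almost surely, $|F_X|=|\theta f_X|$.
\end{proposition}

Condition \eqref{neutral} only requires that there be not too few particles. By the extremal decomposition, every Gibbs measure satisfying it, for whatever $F$, is a mixture of the measures $\Prob_{[\theta]}$ with admissible $\theta$. So this family of processes does not depend on our choice of regularization. We make no claim about Gibbs measures that violate \eqref{neutral}.

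\begin{proof}[Derivation of Theorem \ref{main}]
Existence is contained in Proposition \ref{palm}. Conversely, take a Gibbs measure in the field $h$. Almost all its tail components are carried by $\mathscr R$, and so satisfy \eqref{neutral}. Proposition \ref{classification} with $F_X=hf_X$ gives $|h|=|\theta|$. Hence $h$ is an admissible inner function, and almost every component equals $\Prob_{[h]}$.
\end{proof}

Propositions \ref{regular}, \ref{palm}, \ref{classification} and \ref{singular} are proved in this order in the next four sections.

\section{Proof of Proposition \ref{regular}}

\subsection{Almost sure regularity}
Write $G_q=\log|b_q|^{-2}=-\log(1-e^{-\tau_q})$, and fix a closed disc $C\subset\DD$. The formula
\[
1-|b_q(z)|^2=\frac{(1-|q|^2)(1-|z|^2)}{|1-\bar qz|^2}
\]
shows that $\tau_q(z)$ is Lipschitz in $q\in C$, uniformly in $z\in\DD$. Let $n\ge3$ and $\varepsilon=n^{-2}$. Choose a set $C_n\subset C$ of $O(n^4)$ points such that for each $q\in C$ some $p\in C_n$ satisfies $\sup_\DD|\tau_q-\tau_p|\le\varepsilon$.

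For $n-1\le s\le t\le n+2$, the sum $\Sigma_p(s,t)$ has $\Prob_K$-expectation $t-s+O(e^{-n})$ and variance $O(e^{-n})$. By the Chebyshev inequality and the Borel--Cantelli lemma, almost surely for all large $n$ we have
\[
|\Sigma_p(s,t)-(t-s)|\le\varepsilon\quad\text{for all }p\in C_n\text{ and all }s\le t\text{ in }\varepsilon\mathbb Z\cap[n-1,n+2].
\]
Now take $q\in C$, the corresponding $p\in C_n$, and arbitrary $n\le s\le t\le n+1$. The annulus $\{s\le\tau_q<t\}$ contains one annulus $\{s'\le\tau_p<t'\}$, possibly empty, and is contained in another, where in both cases $s',t'\in\varepsilon\mathbb Z$ and $|(t'-s')-(t-s)|\le4\varepsilon$. On these annuli $G_q=(1+O(\varepsilon))G_p$. All summands are positive, so $\Sigma_q(s,t)=t-s+O(n^{-2})$ uniformly in $q,s,t$. The errors are summable in $n$, whence $\Prob_K(\mathscr R)=1$.

\subsection{The holomorphic function}
Let $X\in\mathscr R$, and let $n_q(t)$ be the number of particles with $\tau_q(x)<t$. Fix $\varepsilon>0$ and let $s\to\infty$. The terms of the sum $\Sigma_q(s,s+\varepsilon)=\varepsilon+o(1)$ lie between $e^{-s-\varepsilon}$ and $(1+o(1))e^{-s}$. Their number therefore lies between $(1+o(1))\varepsilon e^s$ and $(1+o(1))\varepsilon e^{s+\varepsilon}$. Summing over consecutive intervals and then letting $\varepsilon\to0$, we obtain
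\begin{equation}\label{count}
e^{-t}n_q(t)\to1\quad\text{as }t\to\infty,\text{ locally uniformly in }q.
\end{equation}

Take any holomorphic function $g$ with simple zeros precisely at $X$, and set $U(z)=\log\bigl((1-|z|^2)|g(z)|^2\bigr)$. Let $\mathcal A_tU(q)$ be the mean of $U\circ b_q$ over the circle $\{\tau_0=t\}$. It is continuous in $q$. For $q\notin X$, the Jensen formula gives
\begin{equation}\label{jensen}
\log\Psi_{q,t}(X)=1-\gamma+U(q)-\mathcal A_tU(q)+n_q(t)\log(1-e^{-t}).
\end{equation}
By regularity and \eqref{count}, the functions $\mathcal A_tU$ converge locally uniformly to a continuous function $V$.

For fixed $s$, the number $\mathcal A_s\mathcal A_tU(q)$ is the integral of $U$ against a probability measure invariant under Lobachevskian rotations about $q$. By the triangle inequality, it is an average of the numbers $\mathcal A_{t'}U(q)$ with $t'=t+O(1)$. Letting $t\to\infty$, we get $\mathcal A_sV=V$ for every $s$. Harmonic functions have the same mean value property, and this property implies the maximum principle. Comparing $V$ with the solution of the Dirichlet problem in a disc, we see that $V$ is harmonic.

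Passing to the limit in \eqref{jensen} gives $\Psi_q(X)=e^{-\gamma-V(q)}(1-|q|^2)|g(q)|^2$. Since $e^{-\gamma-V}$ is the squared modulus of a zero-free holomorphic function, the proposition follows. \qed

\medskip

We record an immediate consequence of the definitions.

\begin{lemma}\label{blaschke}
Let $Y\subset X$ with $X\in\mathscr R$. If $\sum_{x\in X\setminus Y}(1-|x|^2)<\infty$, then $Y\in\mathscr R$ and $|f_X|=|f_Y|\prod_{x\in X\setminus Y}|b_x|$. If this sum is infinite and $0\notin X$, then $\Psi_{0,t}(Y)\to\infty$.
\end{lemma}

\section{Proof of Proposition \ref{palm}}

\subsection{The determinant of a cyclic contraction}
The following lemma belongs to the theory of weak contractions of Sz.-Nagy and Foias \cite[Chapter VIII]{SNF} and of Bercovici and Voiculescu \cite{BV}. We include a proof of the case we need.

\begin{lemma}\label{c0}
Let $S$ be a contraction of a Hilbert space $N$ with a cyclic vector $v$, such that $S^n\to0$ and $S^{*n}\to0$ strongly. Assume that
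\[
\{\varphi\in H^\infty:\varphi(S)=0\}=hH^\infty,
\]
where $h$ is inner and $h(0)\ne0$. Then $S$ is invertible, $1-S^*S$ is of trace class, and $\det(S^*S)=|h(0)|^2$.
\end{lemma}

\begin{proof}
Writing $h=h(0)+zh_1$, we get $Sh_1(S)=h_1(S)S=-h(0)$, so $S$ is invertible. Set $D=(1-S^*S)^{1/2}$ and $D_*=(1-SS^*)^{1/2}$; then $SD=D_*S$.

\emph{Lower bound.} The isometry $x\mapsto\sum_{k\ge0}z^kDS^kx$ identifies $N$ with a subspace of the vector-valued Hardy space $H^2(N)$, and $S$ with a restriction of the backward shift $R$. By Carath\'eodory's theorem there are finite Blaschke products $\beta_n$ converging to $h$ locally uniformly. All these functions have norm $1$ in $H^2$, so they converge in $H^2$, and $\beta_n(R)\to h(R)$ strongly. Each $\beta_n(R)$ is a coisometry. Therefore the vectors $v_n=v-\beta_n(R)^*\beta_n(R)v$ satisfy $\beta_n(R)v_n=0$ and $v_n\to v$.

Let $S_n$ be the restriction of $R$ to the span of the vectors $R^kv_n$, $k\ge0$. It is a cyclic operator annihilated by the numerator of $\beta_n$. Hence it acts in a finite-dimensional space, its characteristic polynomial divides this numerator, and $|\det S_n|\ge|\beta_n(0)|$. Since $0\le S_n^*S_n\le1$, every compression of $S_n^*S_n$ has determinant at least $|\beta_n(0)|^2$.

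For finite $k\le\dim N$, let $P_k$ be the projection onto the span of the linearly independent vectors $v,\dots,S^{k-1}v$. In terms of Gram determinants,
\[
\det\bigl(P_kS^*SP_k|_{P_kN}\bigr)=\lim_{n\to\infty}
\frac{\Gram(Rv_n,\dots,R^kv_n)}{\Gram(v_n,\dots,R^{k-1}v_n)}\ge|h(0)|^2 .
\]
In particular, $\tr P_kD^2P_k\le-\log|h(0)|^2$. As $P_k\uparrow1$, the operator $D^2$ is of trace class and $\det(S^*S)\ge|h(0)|^2$.

\emph{Upper bound.} The characteristic function
\[
\Theta(z)=-S+zD_*(1-zS^*)^{-1}D,\qquad z\in\DD,
\]
takes values in the contractions of $N$. Let $S=U|S|$ be the polar decomposition; $U$ is unitary, and $D_*=UDU^*$. Then $1+U^*\Theta(z)$ is holomorphic in the trace norm, so $d(z)=\det(-U^*\Theta(z))$ is holomorphic, and $d(0)^2=\det(S^*S)>0$. The modulus of $d(z)$ is the product of the singular values of $\Theta(z)$. Thus $|d|\le1$, and $\Omega=d\,\Theta^{-1}$ is contractive off the zeros of $d$. Consequently, $\Omega$ extends to a bounded holomorphic function on $\DD$.

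Define $W\colon H^2(N)\to N$ by $W\sum z^kx_k=\sum S^kD_*x_k$. Since $\sum_kS^kD_*^2S^{*k}=1$, the operator $W$ is a coisometry. It satisfies $W(\varphi g)=\varphi(S)Wg$ for $\varphi\in H^\infty$. For $x\in N$ we have
\[
W(\Theta x)=-D_*Sx+S\sum_{k\ge0}S^kD_*^2S^{*k}Dx=-D_*Sx+SDx=0 .
\]
Hence $W$ vanishes on $\Theta H^2(N)$, and $d(S)Wg=W(\Theta\Omega g)=0$ for all $g$. So $d(S)=0$, the inner function $h$ divides $d$, and $|d(0)|\le|h(0)|$.
\end{proof}

\subsection{The compressed Bergman shift}\label{shift}
The unitary operator $g\mapsto(g\circ b_q)b_q'$ of $A^2$ takes $[h]$ to $[h\circ b_q]$, and takes $H^2$ onto $H^2$ and $hH^2$ onto $(h\circ b_q)H^2$. By \eqref{KR}, the function $h\circ b_q$ is admissible along with $h$. Moreover, the map $b_q$ takes $\Prob_{[h]}$ to $\Prob_{[h\circ b_q]}$ and preserves $\lambda$, and $\Psi_{q,t}(X)=\Psi_{0,t}(b_q(X))$. It is therefore enough to prove \eqref{rn} and \eqref{key} for $q=0$.

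Let $Z$ be multiplication by $z$ in $A^2$. In the orthonormal basis $e_k=\sqrt{k+1}\,z^k$, $k\ge0$, define $\Lambda e_k=e_k/(k+1)$. Since $Ze_k=\sqrt{(k+1)/(k+2)}\,e_{k+1}$, we have
\begin{equation}\label{z-ident}
1-ZZ^*=\Lambda,\qquad (Z^*Z)^{-1}=1+\Lambda,\qquad Z(1+\Lambda)Z^*=1-e_0\otimes e_0,
\end{equation}
and also $\Lambda/2\le1-Z^*Z\le\Lambda$. Let $P$ and $Q$ be the orthogonal projections onto $M=[h]$ and $N=A^2\ominus M$. Set
\[
S=QZ|_N,\qquad\Delta=Q\Lambda|_N,
\]
\[
\delta=\tr Q(1-Z^*Z)Q=\int_\DD(1-|z|^2)\bigl(K(z,z)-K_M(z,z)\bigr)\,dA(z).
\]
Since $M$ is invariant under $Z$, we have $QZ=SQ$ and $S^*=Z^*|_N$. Hence $Qe_0$ is cyclic for $S$, the powers of $S$ and $S^*$ tend strongly to zero, and $\Delta=1-SS^*$. For $\varphi\in H^\infty$, the operator $\varphi(S)$ vanishes if and only if $\varphi\in M$. By \eqref{KR}, this means that $\varphi\in hH^\infty$.

Suppose that $h(0)\ne0$. By Lemma \ref{c0}, $S$ is invertible, so $SS^*$ is unitarily equivalent to $S^*S$, and
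\begin{equation}\label{det-h}
\det(1-\Delta)=\det(S^*S)=|h(0)|^2,\qquad\delta\le\tr\Delta<\infty,\qquad\tr\Delta\le2\delta .
\end{equation}
Compressing the last identity of \eqref{z-ident} to $N$ gives $S(1+\Delta)S^*=1-Qe_0\otimes Qe_0$. The left-hand side is similar to $(1+\Delta)S^*S$. The right-hand side has determinant $1-\|Qe_0\|^2=K_M(0,0)$. Thus
\begin{equation}\label{kernel-det}
K_M(0,0)=|h(0)|^2\det(1+\Delta).
\end{equation}

If $h(0)=0$, we still have $\delta<\infty$. Indeed, apply \eqref{det-h} to $h\circ b_q$, where $h(q)\ne0$, and note that $1-|b_q(z)|^2$ is comparable to $1-|z|^2$.

By (D3), we can couple $Y\sim\Prob_M$ and $X\sim\Prob_K$ so that $Y\subset X$. The expectation of $\sum_{x\in X\setminus Y}(1-|x|^2)$ is $\delta<\infty$. Proposition \ref{regular} and Lemma \ref{blaschke} now give $\Prob_M(\mathscr R)=1$.

\subsection{The multiplicative functional}
Let $w_t(z)=|z|^2$ if $\tau_0(z)<t$, and $w_t(z)=1$ otherwise. Then $\Psi_{0,t}(X)=e^{1-\gamma+t}\prod_{x\in X}w_t(x)$. We have $1-w_t^2\le2(1-|z|^2)$ and $\int(1-w_t^2)\,d\lambda\ge2t-1$. From \eqref{laplace} and the inequality $\det(1-T)\le e^{-\tr T}$, valid for $0\le T\le1$, we get
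\[
\E_M\Psi_{0,t}^2\le\exp\Bigl(2(1-\gamma+t)-\int(1-w_t^2)K_M(z,z)\,dA\Bigr)\le e^{3-2\gamma+2\delta}.
\]
So the almost sure convergence $\Psi_{0,t}\to\Psi_0$ also holds in $L_1(\Prob_M)$. The limit is almost surely positive, since almost surely $0\notin X$.

Let $0\le\varphi\le1$, with $1-\varphi$ compactly supported. For large $t$, \eqref{laplace} gives
\[
\frac{\E_M\bigl(\Psi_{0,t}\prod_{x\in X}\varphi(x)\bigr)}{\E_M\Psi_{0,t}}
=\det\bigl(1+(Pw_tP)^{-1}P(\varphi-1)|z|^2P\bigr),
\]
all operators acting in $M$. As $t\to\infty$, the operator $Pw_tP$ converges in norm to $P|z|^2P\ge1/2$. The operator $V=Z(P|z|^2P)^{-1/2}$ maps $M$ unitarily onto $zM$, and the limit of the determinant is
\[
\det\bigl(1+V^*(\varphi-1)V\bigr)=\E_{zM}\prod_{x\in X}\varphi(x).
\]
This proves \eqref{rn}.

If $h(0)=0$, both sides of \eqref{key} vanish at $q=0$. Assume that $h(0)\ne0$. The Toeplitz operator $T_t$ with the symbol $w_t$ in $A^2$ is diagonal in the basis $e_k$. Its eigenvalues $\mu_{k,t}$ decrease to $(k+1)/(k+2)$ as $t\to\infty$, and $\tr(1-T_t)=t$. Therefore, as in \cite{Buf},
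\begin{equation}\label{euler}
e^t\det T_t=\prod_{k\ge0}\mu_{k,t}e^{1-\mu_{k,t}}\longrightarrow
\prod_{k\ge0}\frac{k+1}{k+2}\,e^{1/(k+2)}=e^{\gamma-1}.
\end{equation}
Jacobi's identity for complementary minors gives
\[
\E_M\Psi_{0,t}=e^{1-\gamma+t}\det\bigl(PT_tP|_M\bigr)
=e^{1-\gamma+t}\det T_t\cdot\det\bigl(QT_t^{-1}Q|_N\bigr).
\]
The operators $Q(T_t^{-1}-1)Q|_N$ increase to the trace class operator $\Delta$, and so converge to it in the trace norm. Hence $\E_M\Psi_0=\det(1+\Delta)$. Together with \eqref{kernel-det}, this is \eqref{key}.

\subsection{Conclusion of the proof}
Let $h(q)\ne0$. We claim that $\{g\in M:g(q)=0\}=b_qM$. The subspace $b_qM$ is contained in the left-hand side, and it is closed because multiplication by $b_q$ is bounded below in $A^2$. Conversely, let $hg_n\to g$ with $g_n\in A^2$ and $g(q)=0$. Then $g_n(q)\to0$, so the functions $h\cdot(g_n-g_n(q))\in b_qM$ converge to $g$.

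By (D2), \eqref{rn} and \eqref{key},
\begin{align*}
\E_M\sum_{x\in X}\Phi(x,X\setminus\{x\})&=\int_\DD\E_{b_qM}\Phi(q,X)\,K_M(q,q)\,dA(q)\\
&=\E_M\int_\DD\Phi(q,X)\,|h(q)|^2\Psi_q(X)\,d\lambda(q).
\end{align*}
This is \eqref{gnz} for $F_X=hf_X$. \qed

\section{Proof of Proposition \ref{classification}}

We first show that $\Prob$ is determinantal with a kernel $K'\preceq K$. A monotone coupling with $\Prob_K$ then produces a bounded field $h$ and the bound $K_{[h]}\preceq K'$. Finally, the identity \eqref{key} turns this bound into an equality.

\subsection{Limits of conditional kernels}
We let the conditioning recede to infinity; for the sine process such a limit of conditional kernels was studied in \cite{KM}. Let $\DD_n=\{|z|<r_n\}$, where $r_n\uparrow1$. For $Y\in\mathscr Z$, let $\mathcal H_n(F,Y)$ be the Hilbert space of functions $g=F_{Y\setminus\DD_n}\,p$, $p\in H^2$, with the norm
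\begin{equation}\label{norm}
\|g\|^2_{\mathcal H_n(F,Y)}=\|p\|_{H^2}^2+\int_{\DD_n}|g|^2\,dA.
\end{equation}
Denote its reproducing kernel by $K_n^{F,Y}$.

\begin{lemma}\label{limit}
Let $\Prob$ be a Gibbs measure for $F$ with trivial tail $\sigma$-algebra. Then $\Prob=\Prob_{K'}$, where $K'(z,w)$ is holomorphic in $(z,\bar w)$ and $0\preceq K'\preceq K$. For $\Prob$-almost every $Y$, we have $K_n^{F,Y}\to K'$ locally uniformly.
\end{lemma}

\begin{proof}
Define $J\colon H^2\to L_2(\DD_n,dA)$ by $Jp=F_{Y\setminus\DD_n}\,p$. The operator $L$ in $L_2(\DD_n,dA)$ with the kernel $L_{Y\setminus\DD_n}$ equals $JJ^*$, so
\[
L(1+L)^{-1}=J(1+J^*J)^{-1}J^*.
\]
The right-hand side of \eqref{norm} is $\langle(1+J^*J)p,p\rangle$. Hence the last operator has the kernel $K_n^{F,Y}$. By (D1), this is the correlation kernel of the conditional measure in $\DD_n$.

Restriction to $\DD_n$ maps $\mathcal H_n(F,Y)$ contractively into the Bergman space of $\DD_n$. Thus
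\[
0\preceq K_n^{F,Y}\preceq\frac{r_n^2}{(r_n^2-z\bar w)^2}\quad\text{on }\DD_n\times\DD_n .
\]
By Montel's theorem, the sequence $K_n^{F,Y}$ is precompact for locally uniform convergence. Each limit point $K'$ is holomorphic in $(z,\bar w)$ and satisfies $0\preceq K'\preceq K$. Along the corresponding subsequence, the conditional measures converge weakly to $\Prob_{K'}$.

On the other hand, by the backward martingale theorem and tail triviality, for almost every $Y$ the conditional measures converge weakly to $\Prob$. For such $Y$, every limit point satisfies $\Prob_{K'}=\Prob$, and $K'(z,z)$ is the first correlation function of $\Prob$. A kernel holomorphic in $(z,\bar w)$ is determined by its diagonal. So the limit point is unique and does not depend on $Y$.
\end{proof}

By Proposition \ref{palm} with $h=1$ and by (D4), the lemma applies to $\Prob_K$ and the functional $f=(f_X)_{X\in\mathscr R}$. Hence
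\begin{equation}\label{reference}
K_n^{f,X}\to K\quad\text{locally uniformly, for }\Prob_K\text{-almost every }X.
\end{equation}

\subsection{The field is bounded}
Let $\Prob$ be as in Proposition \ref{classification}, with the expectation $\E$ and the kernel $K'$ of Lemma \ref{limit}. By (D3), couple $Y\sim\Prob$ and $X\sim\Prob_K$ so that $Y\subset X$. By \eqref{neutral} and Lemma \ref{blaschke}, almost surely $X\setminus Y$ satisfies the Blaschke condition and $Y\in\mathscr R$.

For $Y\in\mathscr Z\cap\mathscr R$, the modulus of the meromorphic function $F_Y/f_Y$ does not change when finitely many particles are added or removed. Removing the particles in $\DD_n$, we see that this function has no poles. By tail triviality, there is a non-random holomorphic function $h\not\equiv0$ such that, almost surely,
\begin{equation}\label{field}
|F_Y|=|hf_Y|\quad\text{and}\quad|F_{Y\setminus\DD_n}|=|hf_{Y\setminus\DD_n}|\text{ for all }n.
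\end{equation}
Taking $\Phi$ in \eqref{gnz} to depend on $q$ only, we obtain
\begin{equation}\label{intensity}
K'(q,q)=|h(q)|^2K(q,q)\,\E\Psi_q\quad\text{for almost every }q.
\end{equation}
Since $Y\subset X$, we have $\Psi_q(Y)\ge\Psi_q(X)$. By \eqref{key} with $h=1$, the variable $\Psi_q(X)$ has expectation $1$, so $\E\Psi_q\ge1$. As $K'(q,q)\le K(q,q)$, it follows that $|h|\le1$ in $\DD$.

\subsection{The lower bound for the kernel}

\begin{lemma}\label{lower}
We have $K_{[h]}\preceq K'$.
\end{lemma}

\begin{proof}
Fix one pair $Y\subset X$ for which all the almost sure statements above hold. Take a finite combination $g=\sum_jc_jK(\cdot,w_j)$, and put
\[
g_n=\sum_jc_jK_n^{f,X}(\cdot,w_j)=f_{X\setminus\DD_n}\,p_n,\qquad p_n\in H^2 .
\]
By \eqref{reference}, $g_n\to g$ locally uniformly and $\|g_n\|_{\mathcal H_n(f,X)}\to\|g\|_{A^2}$.

By Lemma \ref{blaschke} and \eqref{field}, we have $hg_n=F_{Y\setminus\DD_n}\,\beta_np_n$, where $\beta_n$ is, up to a unimodular constant, the Blaschke product over $(X\setminus Y)\setminus\DD_n$. Multiplication by $\beta_n$ is an isometry of $H^2$. Therefore $hg_n\in\mathcal H_n(F,Y)$ and
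\[
\|hg_n\|^2_{\mathcal H_n(F,Y)}=\|g_n\|^2_{\mathcal H_n(f,X)}-\int_{\DD_n}(1-|h|^2)|g_n|^2\,dA .
\]
Since $|h|\le1$, the Fatou lemma gives
\[
\limsup_{n\to\infty}\|hg_n\|^2_{\mathcal H_n(F,Y)}\le\|g\|_{A^2}^2-\int_\DD(1-|h|^2)|g|^2\,dA=\|hg\|_{A^2}^2 .
\]

Let $\ell(\varphi)=\sum_ia_i\varphi(z_i)$ be a finite combination of point evaluations. Its squared norm on $\mathcal H_n(F,Y)$ is $\sum a_i\bar a_jK_n^{F,Y}(z_i,z_j)$. Applying $\ell$ to $hg_n$ and passing to the limit, we get
\[
|\ell(hg)|^2\le\|hg\|_{A^2}^2\sum_{i,j}a_i\bar a_jK'(z_i,z_j).
\]
The functions $hg$ are dense in $[h]$, and the squared norm of $\ell$ on $[h]$ is $\sum a_i\bar a_jK_{[h]}(z_i,z_j)$. The lemma follows.
\end{proof}

\subsection{Conclusion of the proof}
The space $[h]\cap H^2$ is a closed shift-invariant subspace of $H^2$ containing $h$. By Beurling's theorem it equals $\theta H^2$ for an inner function $\theta$. Since $\theta$ divides $h$ and $|h|\le1$, we have $|h|\le|\theta|$ and $[h]\subset[\theta]$. Since $\theta\in[h]$, we have $[\theta]=[h]$. Thus $[\theta]\cap H^2=\theta H^2$, and $\theta$ is admissible by \eqref{KR}.

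By Lemma \ref{lower} and (D3), the measure $\Prob_{[\theta]}$ is stochastically dominated by $\Prob$. Both are carried by $\mathscr R$, where $\Psi_q$ is a decreasing function of the configuration. Hence $1\le\E\Psi_q\le\E_{[\theta]}\Psi_q<\infty$. Combining \eqref{intensity}, \eqref{key} and Lemma \ref{lower}, we obtain for almost every $q$
\[
\frac{K'(q,q)}{K(q,q)}=|h(q)|^2\,\E\Psi_q\le|\theta(q)|^2\,\E_{[\theta]}\Psi_q
=\frac{K_{[\theta]}(q,q)}{K(q,q)}\le\frac{K'(q,q)}{K(q,q)} .
\]
So equality holds throughout. It follows that $|h|=|\theta|$, and that $K'$ and $K_{[\theta]}$ agree on the diagonal, hence everywhere. This proves Proposition \ref{classification}, and with it Theorem \ref{main}. \qed

\section{Proof of Proposition \ref{singular}}

We have $[b_qh]=b_q[h]$, and the density in \eqref{rn} is almost surely positive. By induction on the degree, $\Prob_{[h]}$ is equivalent to $\Prob_K$ for every finite Blaschke product $h$.

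For a general admissible $h$, set $\sigma(z)=1-K_{[h]}(z,z)/K(z,z)\in[0,1]$ and $v_n=\int_{\DD_n}\sigma^2\,d\lambda$. The expectations of the statistic $\sum_{x\in X\cap\DD_n}\sigma(x)$ under $\Prob_K$ and under $\Prob_{[h]}$ differ by $v_n$, and both variances are at most $v_n$. If $v_n\to\infty$, the two measures are mutually singular by the Chebyshev inequality.

Otherwise $\sigma\in L_2(\DD,\lambda)$. Apply \eqref{det-h} to $h\circ b_q$, and use the inequality $\det(1-\Delta)\ge1-\tr\Delta$. For all $q$ outside the discrete zero set of $h$, this gives
\[
1-|h(q)|^2\le2\int_\DD(1-|b_q|^2)\,\sigma\,d\lambda .
\]
The functions $1-|b_q|^2$ have norm $1$ in $L_2(\DD,\lambda)$ and tend to zero pointwise as $|q|\to1$, so they tend to zero weakly. Therefore $|h(q)|\to1$ as $|q|\to1$, and $h$ is a finite Blaschke product. \qed

\end{document}
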